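\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{fullpage}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\F}{\mathfrak{F}}
\newcommand{\HH}{\mathfrak{H}}
\newcommand{\LL}{\mathbb{L}}

\begin{document}

\title{\huge The Random Depth and the Six Properties of Functional Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The random depth ranks curves by their rescaled distance to a center computed from two subsamples. The main theorem of Nieto-Reyes and Aston (2022) asserts that it has all six defining properties of a functional depth. We show that this theorem is false as stated, so that no proof at full strength exists. In $\LL_p$, $1\le p<\infty$, and under the hypotheses of the theorem, distributions with three atoms violate both receptivity to the convex hull width and continuity in the distribution, however the center and the scale are chosen. Moreover, no random depth on $\LL_p$ is both receptive and distance invariant. We give a short, self-contained proof of a corrected theorem: three properties always hold, two are equivalent to simple conditions on the center and the scale, and receptivity holds under three conditions, none of which can be deleted. Finally, an explicit choice of center and scale yields five of the six properties for distributions without tied distances that are randomly symmetric about an observed curve. In $\LL_p$, five cannot be raised to six.
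\end{abstract}

\section{Introduction}\label{sIn}

A statistical depth measures how central an element is with respect to a distribution. \citet{ZS} gave axioms for depth in $\mathbb{R}^q$, and \citet{NB16,NB17} proposed six, P-1.\ to P-6., for spaces of functions. The metric depth of \citet{NB21} was designed to meet them. \citet{NA} introduced a cheaper version based on subsamples, the random depth, and their main result, Theorem 3.9, states that it too satisfies all six. They refer to \citet{NB21} for P-1.\ to P-5., and treat P-6.\ through the Prohorov metric and the proof of a consistency theorem.

Our aim was a simpler proof of that theorem. \emph{This cannot be achieved at full strength, because the statement is false.} It fails in $\LL_2$ and in $\LL_1$, the spaces used in the simulations and in the deconvolution study of \citet{NA}. Our positive results are thus necessarily weaker than their claim. They are also elementary. The random depth is determined by a point and a positive number, and each property reduces in a line or two to a statement about that pair. No result of \citet{NA} or \citet{NB21} is used.

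The closest earlier criticism is that of \citet{GN}, who showed that some of the six properties are extremely demanding and proposed weaker forms. As we recall, they also discuss the tension between P-5.\ and invariance under multiplication by a function; here the conflict is with P-1.\ itself. \citet{GNF} proved continuity in the distribution for the lens depth under a condition that excludes tied distances, and our condition \eqref{ties} is of the same kind. \citet{LP} use two-point distributions to test halfspace depths on metric spaces against a different list of axioms. We are not aware of an earlier refutation, or of another proof, of the theorem considered here.

Section \ref{sNot} fixes the notation and recalls the six properties. Section \ref{sMet} defines the random depth and proves the corrected theorem. Section \ref{sComp} compares it with the original statement and contains the counterexamples, which use only the definitions. Section \ref{sCon} concludes.

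\section{Notation and background on functional depth}\label{sNot}

Throughout, $(\F,d)$ is a separable metric space of real functions on a compact set $I\subset\mathbb{R}^q$, and $\lambda$ is Lebesgue measure. For a Borel probability $P$ on $\F$, we write $S$ for its support and $fP$ for its image under a map $f$. Weak convergence is written $Q_k\to P$. If $L$ and $U$ are the pointwise lower and upper envelopes of $S$, the convex hull of \citet{NB16} is $\mathfrak{C}(P):=\{\beta L+(1-\beta)U:\beta\in[0,1]\}$. Nothing below changes if $\beta$ may vary over $I$.

A map $D$ is a \emph{statistical functional depth} when it has the following properties.

\medskip
P-1. \emph{Distance invariance.} $D(f(x),fP)=D(x,P)$ whenever $f:\F\to\F$ is a similarity, that is, multiplies all distances by a constant $\kappa_f>0$.

P-2. \emph{Maximality at center.} If $P$ has a unique center of symmetry, for the adopted notion of symmetry, that center maximizes $D(\cdot,P)$.

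P-3. \emph{Strict decrease from the deepest point.} If $z$ is the unique maximizer of $D(\cdot,P)$, then $D(x,P)<D(y,P)<D(z,P)$ whenever $d(y,z)$ and $d(y,x)$ both lie in $(0,d(x,z))$.

P-4. \emph{Upper semi-continuity in $x$.} $D(\cdot,P)$ is upper semi-continuous. (The version in \citet{NA} restricts the approaching points, and follows from this one.)

P-5. \emph{Receptivity to convex hull width.} Let $\eta>0$ satisfy $\inf_v d(L(v),U(v))\le\eta<d(L,U)$. Let $L_\eta$ have the largest measure among the sets $H\subseteq I$ on which the restrictions of the elements of $\mathfrak{C}(P)$ are within distance $\eta$ of each other, and suppose $\lambda(L_\eta)>0$ and $\lambda(I\setminus L_\eta)>0$. Let $f(y)=\alpha y$, where $0<\alpha<1$ on $L_\eta$ and $\alpha=1$ elsewhere. Then $D(x,P)<D(f(x),fP)$ for every nonzero $x\in\mathfrak{C}(P)$ that does not maximize $D(\cdot,P)$.

P-6. \emph{Continuity in $P$.} If $Q_k\to P$, then $D(x,Q_k)\to D(x,P)$ for every $x$.

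\medskip
Symmetry is expressed through the closed sets
\[
\HH^z_x:=\bigl\{y\in\F:\ d(y,x)\ge\max\{d(x,z),d(y,z)\}\bigr\}.
\]
Observe that
\begin{equation}\label{basic}
z\in\HH^z_x,\qquad \HH^z_z=\F,\qquad x\notin\HH^z_x\ \text{ if } x\ne z.
\end{equation}
The centers of $d$-symmetry form the set $\Theta:=\{z\in S:P(\HH^z_x)\ge1/2\text{ for all }x\in S\}$. The \emph{metric depth}, which we take as it is recalled in \citet{NA}, is $[1+d(x,\Theta)/\sigma(P)]^{-1}$. Here the \emph{scale} $\sigma(P):=d(\vartheta,\vartheta')>0$ is the distance between two curves that the user chooses, depending on $P$ but not on $x$. The theorem under study has the following two hypotheses.

\begin{assumption}\label{aV}
If $Q_k\to P$, then $\sigma(Q_k)\to\sigma(P)$.
\end{assumption}

\begin{assumption}\label{aD}
Let $\lambda(B)>0$, and let $\alpha:I\to(0,1]$ be a multiplier of $\F$ with $\alpha<1$ on $B$. Then $d(\alpha x,\alpha y)<d(x,y)$ whenever $x$ and $y$ differ at every point of $B$.
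\end{assumption}

A constant scale satisfies Assumption \ref{aV}. For $1\le p<\infty$, the space $\LL_p$ satisfies Assumption \ref{aD}, since $\int(1-\alpha^p)|x-y|^p>0$.

\section{Methodology}\label{sMet}

We first recall the random depth and single out one way of choosing its center. We then prove the corrected theorem and verify its conditions.

\subsection{Definition of random depth}

\begin{definition}[Random depth; \citealp{NA}]\label{dRD}
Let $P_n$ and $P_m$ be the empirical distributions of two independent samples from $P$, and let $S_m$ be the support of $P_m$. The \emph{random centers} are the elements of
\[
\Theta_{n,m}:=\{z\in S:\ P_n(\HH^z_x)\ge1/2\text{ for all }x\in S_m\},
\]
and $P$ is \emph{randomly symmetric} if there is one. Given a choice of $\theta(P)\in\Theta_{n,m}$ and of a scale $\sigma(P)>0$, which may depend on the samples, the \emph{random depth} is
\begin{equation}\label{D}
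D(x,P):=\frac{1}{1+O(x,P)},\qquad O(x,P):=\frac{d(x,\theta(P))}{\sigma(P)}.
\end{equation}
\end{definition}

This is a depth built from an outlyingness $O$, as in \citet{ZS}. The case $\sigma\equiv1$ is denoted by $D_r$. \citet{NA} also allow $\theta(P)$ to be a \emph{center of $\delta$-random symmetry}, for which the threshold $1/2$ is lowered to $1/2-\delta$. In P-2.\ we adopt random symmetry.

Since $D$ is random, the properties need a probabilistic reading. We read P-1.\ to P-5.\ almost surely, and the limits in P-6.\ and Assumption \ref{aV} in probability. This makes P-6.\ weaker than in the almost sure wording of \citet{NA}, and hence harder to refute. Our counterexamples allow any dependence between the samples drawn from different distributions. Our positive results specify the dependence that they use.

\begin{definition}[First-center rule]\label{dFirst}
Fix $N\ge n+m$ and let $Z_1,\dots,Z_N$ be independent with distribution $P$. Form $P_n$ from the first $n$ of them and $P_m$ from the next $m$. Set $\theta(P):=Z_{l^*}$, where $l^*$ is the smallest index that maximizes
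\[
h_l:=\min_{x\in S_m}P_n(\HH^{Z_l}_x).
\]
The \emph{diameter scale} is $\max_{i,j}d(Z_i,Z_j)$. If all the observations coincide, we use instead the distance between two fixed distinct curves.
\end{definition}

The rule returns a random center whenever one of the observed curves is a random center. Otherwise it returns a center of $\delta$-random symmetry, with the least $\delta$ available among the observations.

\subsection{Theoretical properties}

The next theorem replaces Theorem 3.9 of \citet{NA}. It applies to every choice of center and scale, with the samples held fixed.

\begin{theorem}\label{tMain}
Let $P$ be randomly symmetric and let $D$ be a random depth.
\begin{enumerate}
\item[(i)] $D$ satisfies P-2., P-3.\ and P-4.
\item[(ii)] P-1.\ holds for a similarity $f$ if and only if $\theta(fP)=f(\theta(P))$ and $\sigma(fP)=\kappa_f\,\sigma(P)$.
\item[(iii)] Let Assumption \ref{aD} hold and let $f$ be as in P-5. Then $D(x,P)<D(f(x),fP)$ provided that
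\[
\theta(fP)=f(\theta(P)),\qquad \sigma(fP)\ge\sigma(P),\qquad \lambda\{v\in L_\eta:x(v)\ne\theta(P)(v)\}>0.
\]
\item[(iv)] Let $Q_k\to P$, with $\sigma(Q_k)\to\sigma(P)$ as in Assumption \ref{aV}. Then P-6.\ holds along $(Q_k)$ if and only if $\theta(Q_k)\to\theta(P)$. In that case the convergence is uniform in $x$.
\end{enumerate}
Apart from P-2., these statements hold for arbitrary points $\theta(\cdot)$ in \eqref{D}.
\end{theorem}

\begin{proof}
Write $\theta=\theta(P)$ and $\sigma=\sigma(P)$.

(i) $D(x,P)$ is a continuous, strictly decreasing function of $d(x,\theta)$. This gives P-4., shows that $\theta$ is the unique maximizer, and gives P-3., where $0<d(y,\theta)<d(x,\theta)$. If the random center is unique, it is $\theta$, which gives P-2.

(ii) P-1.\ says that $d(f(x),\theta(fP))/\sigma(fP)=d(x,\theta)/\sigma$ for all $x$, and the two conditions imply this. Conversely, $x=\theta$ gives the first condition, and then any $x\ne\theta$ gives the second.

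(iii) Assumption \ref{aD}, with $B=\{v\in L_\eta:x(v)\ne\theta(v)\}$, gives $d(f(x),f(\theta))<d(x,\theta)$. Hence $O(f(x),fP)<O(x,P)$.

(iv) If P-6.\ holds, then $d(\theta,\theta(Q_k))=\sigma(Q_k)\,O(\theta,Q_k)\to\sigma\,O(\theta,P)=0$. For the converse, let $t,t'\ge0$ and $\sigma'>0$. Changing one variable at a time gives
\[
\Bigl|\frac{\sigma}{\sigma+t}-\frac{\sigma'}{\sigma'+t'}\Bigr|
\le\frac{\sigma|t-t'|}{(\sigma+t)(\sigma+t')}+\frac{t'|\sigma-\sigma'|}{(\sigma+t')(\sigma'+t')}
\le\frac{|t-t'|+|\sigma-\sigma'|}{\sigma}.
\]
The triangle inequality then yields
\begin{equation}\label{lip}
\sup_{x\in\F}|D(x,Q)-D(x,P)|\le\frac{d(\theta(Q),\theta)+|\sigma(Q)-\sigma|}{\sigma},
\end{equation}
which completes the proof.
\end{proof}

It remains to show that the conditions on the center can be met. We say that $P$ has \emph{no ties} if, for independent $X,X',X''$ with distribution $P$,
\begin{equation}\label{ties}
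\Pr\{d(X,X')=d(X,X'')\}=0.
\end{equation}
By Fubini's theorem, this holds whenever $P$ gives mass zero to every sphere. We use Skorokhod's theorem \citep[Theorem 11.7.2]{Du}: if $Q_k\to P$ on a separable metric space, there are random elements $Z^k\sim Q_k$ and $Z\sim P$ with $Z^k\to Z$ almost surely. In the next theorem, the samples from $Q_k$ and $P$ are $N$ independent copies of this construction, and the sample from $fP$ is $f(Z_1),\dots,f(Z_N)$.

\begin{theorem}\label{tFirst}
Fix $n$, $m$ and $N$, and choose the center by the first-center rule.
\begin{enumerate}
\item[(a)] Let $P$ have no ties and use the diameter scale. Then $D$ satisfies P-1., P-3., P-4.\ and P-6.\ at $P$, the last with almost sure convergence, uniformly in $x$. It satisfies P-2.\ whenever an observed curve is a random center.
\item[(b)] Let $\F=\LL_p$, $1\le p<\infty$, and suppose that the curves do not cross, meaning that $S$ is totally ordered by $\le$ almost everywhere. Then $D_r$ satisfies the inequality in P-5.\ at every $x$ that is not almost everywhere equal to $\theta(P)$ on $L_\eta$.
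\end{enumerate}
\end{theorem}

\begin{proof}
The index $l^*$ depends only on which of the relations
\begin{equation}\label{rel}
Z_i\in\HH^{Z_l}_{Z_j},\qquad i\le n<j\le n+m,\quad l\le N,
\end{equation}
are true. By \eqref{basic}, they are always true when $l\in\{i,j\}$. Otherwise, they compare two sides of the triangle $Z_i,Z_j,Z_l$ with the third.

(a) By \eqref{ties}, almost surely the observations are distinct and none of these comparisons is an equality. A similarity preserves the comparisons, hence $l^*$, and multiplies the diameter by $\kappa_f$. If $Z_i^k\to Z_i$ for each $i$, the finitely many strict comparisons are unchanged for large $k$, and so is $l^*$. Thus $\theta(Q_k)\to\theta(P)$, and the diameters converge too. Apply parts (i), (ii) and (iv) of Theorem \ref{tMain}.

(b) For three mutually comparable curves, $y\in\HH^z_x$ exactly when $z$ lies between $x$ and $y$. This is because the $\LL_p$ norm is strictly increasing on nonnegative functions. Multiplication by $\alpha>0$ is an order isomorphism onto its image, so it preserves the truth values in \eqref{rel}, and hence $l^*$. Apply Theorem \ref{tMain}(iii) with $\sigma\equiv1$.
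\end{proof}

In particular, in (a), P-1.\ and P-6.\ hold in distribution however the samples are coupled.

The argument for P-6.\ in \citet{NA} lets the sample sizes grow, so that the empirical distributions themselves approach $P$. In that regime, uniqueness of the limiting center can replace both \eqref{ties} and the first-center rule. The proof is the usual compactness argument for consistency.

\begin{theorem}\label{tGrow}
Let $K\supseteq S$ be compact, and suppose that $\theta_0\in S$ is the only $z\in K$ with $P(\HH^z_x)\ge1/2$ for all $x\in S$. Let $Q_k$ be supported in $K$. Fix a realization in which its two empirical distributions $\mu_k,\nu_k$, playing the roles of $P_n,P_m$, both converge to $P$. If $\theta_k$ is any center of $\delta_k$-random symmetry of $Q_k$ and $0\le\delta_k\to0$, then $\theta_k\to\theta_0$. If also the scales converge to $\sigma(P)>0$, then $D(\cdot,Q_k)$ converges uniformly to the metric depth of $P$.
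\end{theorem}

\begin{proof}
We use the portmanteau theorem \citep[Theorem 11.1.1]{Du}: $\mu_k\to P$ implies $\limsup\mu_k(F)\le P(F)$ for closed $F$ and $\liminf\mu_k(G)\ge P(G)$ for open $G$.

Pass to any subsequence along which $\theta_k\to z\in K$, and fix $x\in S$. Each open ball around $x$ eventually has positive $\nu_k$-mass, so there are $x_k$ in the support of $\nu_k$ with $x_k\to x$. Let $\epsilon>0$. As soon as $2d(x_k,x)+d(\theta_k,z)\le\epsilon$, we have
\[
\HH^{\theta_k}_{x_k}\subseteq F_\epsilon:=\bigl\{y:\ d(y,x)+\epsilon\ge\max\{d(x,z),d(y,z)\}\bigr\}.
\]
Therefore $P(F_\epsilon)\ge\limsup\mu_k(F_\epsilon)\ge1/2$. Letting $\epsilon\downarrow0$ gives $P(\HH^z_x)\ge1/2$. As $x\in S$ was arbitrary, $z=\theta_0$, and compactness gives $\theta_k\to\theta_0$. Since $\Theta=\{\theta_0\}$, the last claim follows from \eqref{lip}.
\end{proof}

\section{Comparison with the existing statement for the random depth}\label{sComp}

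Theorem 3.9 of \citet{NA} claims that random symmetry and Assumptions \ref{aV} and \ref{aD} suffice for all six properties. We refute this in two independent ways.

Let $\F=\LL_p[0,2]$ with $1\le p<\infty$, so that Assumption \ref{aD} holds. Write $\langle s,t\rangle$ for the function equal to $s$ on $A:=[0,1]$ and to $t$ on $(1,2]$. Its norm is $(|s|^p+|t|^p)^{1/p}$. The first lemma identifies maps to which P-5.\ applies.

\begin{lemma}\label{lHull}
If $U-L=\langle w_1,w_2\rangle$ with $0<w_1<w_2$, then P-5.\ applies to multiplication by $\langle\gamma,1\rangle$, for every $\gamma\in(0,1)$.
\end{lemma}

\begin{proof}
Take $\eta=w_1$, which is admissible because $\inf_v|U(v)-L(v)|=w_1<d(L,U)$. The constraint on $H$ reads
\[
w_1^p\,\lambda(H)+(w_2^p-w_1^p)\,\lambda(H\setminus A)\le w_1^p.
\]
It is met by $A$. It forces $\lambda(H)\le1$, with equality only if $H=A$ up to a null set. Hence $L_\eta=A$.
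\end{proof}

The second lemma identifies the centers. For a distribution with three atoms, call the samples \emph{balanced} if $S_m=S$ and every atom has $P_n$-mass less than $1/2$.

\begin{lemma}\label{lTri}
Let $P$ be uniform on three points. Then $P$ is randomly symmetric for all samples. For balanced samples, $\Theta_{n,m}$ consists of the vertices opposite to a longest side of the triangle. If $n\ge40$ and $m\ge8$, the samples are balanced with probability greater than $0.55$.
\end{lemma}

\begin{proof}
By \eqref{basic}, an atom of $P_n$-mass at least $1/2$ is a random center. Suppose that there is no such atom, and let $x,y,z$ be the three vertices in any order. By \eqref{basic}, $\HH^z_x\cap S$ equals $\{z,y\}$ if $xy$ is a longest side, and equals $\{z\}$ otherwise. The first set has $P_n$-mass above $1/2$ and the second has $P_n$-mass below $1/2$. This proves the first two claims.

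The inequality of \citet{Ho} states that a binomial proportion from $n$ trials exceeds its mean by at least $\epsilon$ with probability at most $e^{-2n\epsilon^2}$. With $\epsilon=1/6$, the samples are unbalanced with probability at most $3e^{-n/18}+3(2/3)^m<0.45$.
\end{proof}

The first counterexample shrinks a triangle on $A$ until its longest side changes. At that moment the center jumps to another vertex, while the scale cannot jump.

\begin{theorem}\label{tJump}
Let $n\ge40$ and $m\ge8$. Every random depth on $\LL_p[0,2]$ that satisfies Assumption \ref{aV} violates both P-5.\ and P-6., on distributions that are randomly symmetric for all samples.
\end{theorem}

\begin{proof}
For $0<t<3$, let $Q^t$ be uniform on
\[
a=\langle0,3\rangle,\qquad b=\langle0,0\rangle,\qquad c_t=\langle t,1\rangle.
\]
The $p$th powers of the lengths of $ab$, $ac_t$ and $bc_t$ are $3^p$, $t^p+2^p$ and $t^p+1$. Put $\tau:=(3^p-2^p)^{1/p}\in[1,3)$. By Lemma \ref{lTri}, balanced samples leave no choice of center when $t\ne\tau$:
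\[
\theta(Q^t)=c_t\quad\text{if }t<\tau,\qquad\qquad\theta(Q^t)=b\quad\text{if }t>\tau.
\]
The envelopes of $Q^t$ are $L=0$ and $U=\langle t,3\rangle$. The curve $x_t:=\langle t,3\rangle/6$ is a nonzero element of the convex hull. It is not an atom, so it is never deepest. Since $\tau\ge1$,
\begin{equation}\label{gap}
d(x_\tau,c_\tau)\ge\frac{5\tau}{6},\qquad d(x_\tau,b)\le\frac{\tau+3}{6}\le\frac{4\tau}{6}.
\end{equation}

Take sequences $0<s_k<\tau<t_k<3$ tending to $\tau$. With probability at least $0.1$, the samples from $Q^{s_k}$ and from $Q^{t_k}$ are both balanced, whatever their dependence. On that event,
\[
R_k:=\frac{O(x_{s_k},Q^{s_k})}{O(x_{t_k},Q^{t_k})}
=\frac{d(x_{s_k},c_{s_k})}{d(x_{t_k},b)}\cdot\frac{\sigma(Q^{t_k})}{\sigma(Q^{s_k})}.
\]
By \eqref{gap}, the first factor has a limit of at least $5/4$. Both sequences of distributions converge to $Q^\tau$, so by Assumption \ref{aV} the second factor tends to $1$ in probability. Consequently,
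\begin{equation}\label{R}
\liminf_k\ \Pr(R_k>9/8)\ge0.1.
\end{equation}

P-5. Multiplication by $\langle s_k/t_k,1\rangle$ sends $Q^{t_k}$ to $Q^{s_k}$ and $x_{t_k}$ to $x_{s_k}$. By Lemma \ref{lHull}, P-5.\ requires $R_k<1$ almost surely, contrary to \eqref{R}.

P-6. Replace both $x_{s_k}$ and $x_{t_k}$ by $x_\tau$ in $R_k$. The first factor has the same limit, so \eqref{R} still holds. However, P-6.\ at $Q^\tau$ requires the numerator and the denominator of $R_k$ to converge in probability to $O(x_\tau,Q^\tau)\in(0,\infty)$. Then $R_k\to1$ in probability, again contrary to \eqref{R}.
\end{proof}

The sizes $n=m=500$ used in the application of \citet{NA} are covered. So is $\sigma\equiv1$, which refutes their Corollary 3.10 on $D_r$.

The example also locates the gap in their proof of P-6. For a center $\theta$ of $P$, that proof bounds below by $1/2-\epsilon$ the $Q_n$-mass of an $\epsilon$-neighborhood of $\HH^\theta_x$, and then lets $\epsilon\to0$ to obtain $Q_n(\HH^\theta_x)\ge1/2$. But $\epsilon$ can tend to zero only as $Q_n$ varies. Above, for balanced samples, $b$ is a center of $Q^\tau$ and of no $Q^t$ with $t<\tau$.

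The second counterexample needs neither Assumption \ref{aV} nor any restriction on $n$ and $m$. It rests on the fact that, along a line, the shrinking map of P-5.\ agrees with a similarity of the whole space. That similarity is a multiple of one of the classical weighted composition isometries of $\LL_p$ \citep{La}.

\begin{theorem}\label{tClash}
Let $u=\langle1,2\rangle$, and let the support of $P$ lie in the segment $[0,u]$ and contain both endpoints. Any map $D$ that satisfies P-1.\ and P-5.\ on $\LL_p[0,2]$ gives maximal depth, with respect to $P$, to every nonzero point of the segment. In particular, no random depth satisfies both properties.
\end{theorem}

\begin{proof}
The segment is $\mathfrak{C}(P)$. By Lemma \ref{lHull}, P-5.\ applies to the multiplication $f$ by $\langle1/2,1\rangle$. Put $w:=f(u)$ and $\kappa:=\|w\|_p/\|u\|_p$. The equation
\[
\kappa^p\int_0^{\phi(v)}u^p=\int_0^v w^p
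\]
defines a piecewise linear increasing bijection $\phi$ of $[0,2]$, with $\kappa^p(u\circ\phi)^p\,\phi'=w^p$ almost everywhere. The linear map $g(y):=w\cdot\bigl((y/u)\circ\phi\bigr)$ therefore satisfies
\[
\|g(y)\|_p^p=\kappa^p\int_0^2|y\circ\phi|^p\,\phi'=\kappa^p\|y\|_p^p,\qquad g(u)=w.
\]
So $g$ is a similarity that agrees with $f$ on the segment, and $gP=fP$. For $x$ in the segment, P-1.\ gives
\[
D(f(x),fP)=D(g(x),gP)=D(x,P).
\]
P-5.\ allows this only if $x=0$ or $x$ is deepest.

Finally, take $P$ uniform on $\{0,u\}$. One atom has $P_n$-mass at least $1/2$, so $P$ is randomly symmetric for all samples, by \eqref{basic}. The only deepest point of a random depth is $\theta(P)\in\{0,u\}$, so $u/2$ is never deepest.
\end{proof}

Weakening P-1.\ to equality in distribution does not help: in the last example it would preserve the expected depth of $u/2$, which P-5.\ strictly increases. Both counterexamples also apply to the metric depth of Section \ref{sNot}. In Theorem \ref{tJump}, the atoms have mass $1/3$, so the proof of Lemma \ref{lTri} gives the same centers. In Theorem \ref{tClash}, $u/2$ is at positive distance from $\Theta\subseteq\{0,u\}$.

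Lastly, none of the three conditions in Theorem \ref{tMain}(iii) can be deleted. For $D_r$ and balanced samples, the example of Theorem \ref{tJump} violates only the first. With the first-center rule, the diameter scale and both atoms observed, the two-point example of Theorem \ref{tClash} violates only the second. For the third, let $P$ be uniform on $\langle-1,-2\rangle$, $0$ and $\langle1,4\rangle$, let $f$ be multiplication by $\langle1/2,1\rangle$, and let $x=(L+U)/2=\langle0,1\rangle$. For balanced samples, Lemma \ref{lTri} gives $\theta(P)=\theta(fP)=0$. Since $f(x)=x$, we have $D_r(f(x),fP)=D_r(x,P)<1$.

\section{Conclusion}\label{sCon}

The random depth is not in general a statistical functional depth in the sense of P-1.\ to P-6., and in $\LL_p[0,2]$ no choice of center and scale makes it one. What remains true has a short proof. Properties P-2.\ to P-4.\ follow from the form of the depth, and P-1.\ and P-6.\ amount to equivariance and continuity of its center and scale. When there are no ties and some observed curve is a random center, the first-center rule with the diameter scale secures all five. Property P-5.\ survives in a restricted form, for instance for $D_r$ and curves that do not cross, but it cannot hold together with distance invariance.

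\begin{thebibliography}{99}

\bibitem[Dudley(2002)]{Du}
Dudley, R. M. (2002). \emph{Real Analysis and Probability}. Cambridge University Press.

\bibitem[Geenens et~al.(2023)]{GNF}
Geenens, G., Nieto-Reyes, A. and Francisci, G. (2023). Statistical depth in abstract metric spaces. \emph{Statistics and Computing} 33, 46. arXiv:2107.13779.

\bibitem[Gijbels and Nagy(2017)]{GN}
Gijbels, I. and Nagy, S. (2017). On a general definition of depth for functional data. \emph{Statistical Science} 32, 630--639.

\bibitem[Hoeffding(1963)]{Ho}
Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association} 58, 13--30.

\bibitem[Lamperti(1958)]{La}
Lamperti, J. (1958). On the isometries of certain function-spaces. \emph{Pacific Journal of Mathematics} 8, 459--466.

\bibitem[Louvet and Paindaveine(2026)]{LP}
Louvet, G. and Paindaveine, D. (2026). Halfspace depth on metric spaces: axioms and geometry. arXiv:2612.28949.

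\bibitem[Nieto-Reyes and Aston(2022)]{NA}
Nieto-Reyes, A. and Aston, J. A. D. (2022). Statistical depth for big functional data with application to neuroimaging. arXiv:2206.13897.

\bibitem[Nieto-Reyes and Battey(2016)]{NB16}
Nieto-Reyes, A. and Battey, H. (2016). A topologically valid definition of depth for functional data. \emph{Statistical Science} 31, 61--79.

\bibitem[Nieto-Reyes and Battey(2017)]{NB17}
Nieto-Reyes, A. and Battey, H. (2017). Correction to ``A topologically valid definition of depth for functional data''. \emph{Statistical Science} 32, 640.

\bibitem[Nieto-Reyes and Battey(2021)]{NB21}
Nieto-Reyes, A. and Battey, H. (2021). A topologically valid construction of depth for functional data. \emph{Journal of Multivariate Analysis} 184, 104738.

\bibitem[Zuo and Serfling(2000)]{ZS}
Zuo, Y. and Serfling, R. (2000). General notions of statistical depth function. \emph{Annals of Statistics} 28, 461--482.

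\end{thebibliography}

\end{document}
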